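# Breakdown Bounds for Rotation-Equivariant Variable Selection and Kernel Modal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robust gradient-based variable selection (RGVS) fits a kernel modal regression and keeps the variables with large empirical gradient norms. We study how many outliers such a procedure can survive when the number of active variables is fixed and the dimension $p$ grows with the sample size $n$, with $\log p=o(n)$ and $\log n=o(p)$. The obstruction is a reflection that moves a few inputs and changes the selected variables, while preserving the kernel matrix and the responses. For i.i.d. sub-Gaussian coordinates, $\lceil Cn^2/(n+p)\rceil$ outliers defeat every rotation-equivariant estimator, whatever its loss, tuning and threshold. Under a nondegeneracy condition that requires a marginal effect of each active variable, the global maximizer of suitably tuned RGVS attains this order. Gaussian-kernel estimators with an even convex Lipschitz loss, tuned over a finite grid, fail after $\lceil 100n/\sqrt p\rceil$ outliers. For Gaussian inputs and $\sqrt p\ll n\ll p$, we find the optimal constant when one variable is active or the outliers affect only uninformative variables, and determine it within a factor of two otherwise. For Gaussian inputs and a sign-symmetric effect, a single outlier defeats every rotation-equivariant estimator whenever $n\log^2n=o(p)$.

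**Keywords:** modal regression; variable selection; breakdown point; rotation equivariance; reproducing kernel Hilbert space

**MSC:** 62G35; 62G08; 68T05

## 1. Introduction

Gradient-based methods select variables without assuming a linear or additive model. Partial derivatives can enter a penalty [1], or they can be computed from a fitted function and then thresholded. He et al. [2] developed the second strategy for kernel ridge regression. More recently, Zhu et al. [3,4] showed that the gradients of a kernel estimator can reveal relevant coordinates and subspaces in high dimension.

Guo et al. [5] replaced the least-squares fit in [2] by kernel modal regression. They proved a generalization bound and selection consistency for the resulting RGVS method, and reported experiments that include $n<p$. For robustness, they appealed to breakdown results for the regression fit, of the kind found in [6,7]. However, the fitted coefficients depend only on the kernel matrix and the responses, whereas the selected set also depends on the coordinate axes. Robustness of the fit therefore leaves two questions open. How many outliers does the selection tolerate, and could another loss or kernel do better?

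Several earlier results are close to these questions. The finite-sample breakdown point is due to Donoho and Huber [8], and Werner [9] studied a version for variable selection with a different failure event. Chen et al. [10] considered support recovery in corrupted linear models, proving limitations of convex methods and guarantees for coordinatewise trimming. Davies and Gather [11] explained how equivariance limits breakdown points. For location, orthogonal equivariance costs nothing, since the spatial median has breakdown point $1/2$ in every dimension [12]. Rotation equivariance does hinder the prediction of sparse targets [13,14], but those bounds do not cover selection, because thresholding uses the axes. Finally, a loss of $\sqrt p$ by classical estimators, and its removal by spectral filtering, are familiar from robust mean estimation [15,16].

We answer both questions in a setting with independent coordinates and a fixed number $s$ of active variables (Assumption 1). To our knowledge, the optimal breakdown number of rotation-equivariant gradient selection has not been determined before. Table 1 compares the methods, and our contributions are as follows.

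- We construct outliers that leave the Gram matrix, the responses and the active variables unchanged. They give a deterministic breakdown bound for every rotation-equivariant estimator (Theorem 1).
- Under a nondegeneracy condition on marginal effects, the global maximizer of RGVS has the optimal breakdown order (Theorem 2). For $n\le p$, even convex Lipschitz losses reach at most the square root of that order (Theorem 3).
- For Gaussian inputs and $\sqrt p\ll n\ll p$, we identify the optimal constant, exactly in two cases and within a factor of two in general (Theorem 4). No condition on the noise distribution is needed.
- For Gaussian inputs, sign-symmetric effects cannot survive one outlier when $n\log^2n=o(p)$ (Theorem 5). Pure interactions have a vanishing breakdown point when $n=o(p)$, even if all entries stay of ordinary size (Theorem 6).

**Table 1.** Order of the number of outliers that destroys selection, for $\sqrt p\ll n\ll p$.

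| Method | Conditions beyond Assumption 1 | Outliers |
|---|---|---|
| Any equivariant estimator | none | at most $n^2/p$ |
| RGVS [5], global maximizer | Assumption 2, suitable tuning | $n^2/p$ |
| Even convex Lipschitz loss | Gaussian kernel, finite tuning grid | at most $n/\sqrt p$ |
| Any equivariant estimator | Gaussian inputs, symmetric effect, $n\log^2n=o(p)$ | at most $1$ |

Section 2 formulates the problem. Section 3 establishes the optimal order, Section 4 the constant, and Section 5 the results on symmetric effects and interactions. Section 6 concludes.

## 2. Gradient-Based Variable Selection under Contamination

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^p\times\mathbb R$ be a sample from $Y=f^*(X)+\epsilon$, with active set $\mathcal S^*$ of size $s\ge1$. Denote the design matrix by $\mathbf X\in\mathbb R^{n\times p}$, its columns by $\mathbf c_1,\dots,\mathbf c_p$, the response vector by $\mathbf Y$, and the Gram matrix by $\mathbf G=\mathbf X\mathbf X^T$. The vectors $\mathbf e_j$ form the standard basis. Unmarked norms are Euclidean or operator norms.

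### 2.1. Gradient Selection and Its Breakdown Number

Given a differentiable estimator $f_{\mathbf z}$, define

$$T_j(\mathbf z)=\Big(\frac1n\sum_{i=1}^n(\partial_jf_{\mathbf z}(x_i))^2\Big)^{1/2},\qquad \hat{\mathcal S}=\{j:T_j^2>v_n\}.$$

RGVS uses a modal kernel $\phi$ and a reproducing kernel Hilbert space (RKHS) $\mathcal H_K$, and takes

$$f_{\mathbf z}\in\arg\max_{f\in\mathcal H_K}\Big\{\frac1{n\sigma}\sum_{i=1}^n\phi\Big(\frac{y_i-f(x_i)}\sigma\Big)-\lambda\|f\|_K^2\Big\}.\tag{1}$$

Its experiments use the Gaussian kernel $K(x,x')=\exp(-\|x-x'\|^2/(2h^2))$.

**Definition 1.** *A sample is separated if $\min_{j\in\mathcal S^*}T_j>\max_{j\notin\mathcal S^*}T_j$. The breakdown number $m^*(\mathbf z)$ is the least number of observations whose replacement can produce a sample that is not separated. The number $m^\circ(\mathbf z)$ is defined in the same way, but each replacement must keep its response and its active coordinates.*

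Clearly $m^*\le m^\circ$. If a sample is not separated, no threshold gives $\hat{\mathcal S}=\mathcal S^*$. Our impossibility results thus cover every choice of $v_n$, including the stability criterion used in [5].

### 2.2. Rotation-Equivariant Estimators

**Definition 2.** *A measurable estimator is equivariant if $f_{Q\mathbf z}(Qx)=f_{\mathbf z}(x)$ for every orthogonal matrix $Q$, where $Q\mathbf z=\{(Qx_i,y_i)\}_{i=1}^n$.*

This class contains every expansion $\sum_i\alpha_iK(x_i,\cdot)$ in a differentiable radial or inner-product kernel whose coefficients and tuning parameters are computed from $(\mathbf G,\mathbf Y)$. It allows arbitrary losses, cross-validation and local solvers such as half-quadratic iteration, with random seeds held fixed. It excludes coordinatewise preprocessing and coordinate-weighted kernels.

We will also construct equivariant estimators by prescribing, equivariantly, a gradient at each distinct input. The Gaussian RKHS contains a function with those gradients, since derivative evaluations at distinct points are linearly independent. The interpolant of least norm is unique, and hence equivariant.

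## 3. Breakdown Bound and Optimality of Modal Regression

This section bounds the breakdown number of all equivariant estimators and then shows that RGVS attains the bound. We start with two deterministic lemmas.

**Lemma 1.** *For an equivariant estimator, there is an $n\times n$ matrix $B=B(\mathbf G,\mathbf Y)$ such that $T_j=\|B\mathbf c_j\|$ for all $j$ whenever $\mathbf X$ has rank $n$.*

**Proof.** Consider the orthogonal map that fixes the span of the inputs and negates its orthogonal complement. It leaves the sample unchanged, so each $\nabla f_{\mathbf z}(x_i)$ lies in that span. Hence $\nabla f_{\mathbf z}(x_i)=\sqrt n\sum_kB_{ik}x_k$ with unique coefficients. Two designs with the same Gram matrix differ by an orthogonal map, and equivariance gives them the same coefficients. □

From now on, fix an index $b\notin\mathcal S^*$. Let $W$ consist of the columns of $\mathbf X$ outside $\mathcal S^*\cup\{b\}$, and put $\kappa=\lambda_{\min}(WW^T)^{1/2}$.

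**Lemma 2.** *Suppose $\kappa>0$. Let $d\in\mathbb R^p$ be a unit vector supported on $\mathcal S^*\cup\{b\}$, and let $\delta\in\mathbb R^n$ satisfy $\|\mathbf Xd+\delta\|\le\kappa$. There is a vector $v$, supported outside $\mathcal S^*\cup\{b\}$, such that*

$$\mathbf X'=\mathbf X+\delta(d+v)^T$$

*has Gram matrix $\mathbf G$, and $\|v\|\le\max\{\|\mathbf Xd\|,\|\mathbf Xd+\delta\|\}/\kappa$.*

**Proof.** For $t\in[0,1]$, let $v_t=-W^T(WW^T)^{-1}(\mathbf Xd+t\delta)$, extended by zeros. Then $\mathbf X(d+v_t)=-t\delta$ and $\|v_t\|\le\|\mathbf Xd+t\delta\|/\kappa$. With $v=v_t$,

$$\mathbf X'\mathbf X'^T-\mathbf G=(1+\|v_t\|^2-2t)\,\delta\delta^T.$$

The scalar factor is positive at $t=0$ and nonpositive at $t=1$, so it has a zero. The norm bound follows by convexity. □

The new design is a reflection of the old one, and only the rows in the support of $\delta$ move.

**Theorem 1.** *Let $j\in\mathcal S^*$. Suppose that $\kappa>\|\mathbf c_b\|$ and*

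$$m:=\Big\lceil\frac{n\|\mathbf c_j\|^2}{\kappa^2-\|\mathbf c_b\|^2}\Big\rceil\le n.$$

*Then every equivariant estimator satisfies $m^\circ(\mathbf z)\le m$, and the contamination can be chosen to preserve $\mathbf G$.*

**Proof.** If $\mathbf c_j=0$, the sample is already not separated. Otherwise, let $u$ be a top right singular unit vector of $B$, so that $\|Bc\|\ge\|B\|\,|\langle u,c\rangle|$ for all $c$. Let $I$ index the $m$ largest entries of $u$ in absolute value. Then $\|u_I\|^2\ge m/n$.

Put $t=(\kappa^2-\|\mathbf c_b\|^2)^{1/2}$. Let $c'$ equal $\mathbf c_b$ outside $I$ and $\pm tu_I/\|u_I\|$ on $I$. Then $\|c'\|\le\kappa$, and for one of the two signs

$$\|Bc'\|\ge\|B\|\,t\sqrt{m/n}\ge\|B\|\,\|\mathbf c_j\|\ge\|B\mathbf c_j\|.$$

Apply Lemma 2 with $d=\mathbf e_b$ and $\delta=c'-\mathbf c_b$. Column $b$ becomes $c'$, while $B$ and the active columns are unchanged. Thus $T_b\ge T_j$ on the new sample. □

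For a kernel method, these outliers change no coefficient, residual or cross-validation error. They also keep their norms, so they remain in any centered ball containing the data.

**Assumption 1.** *The observations are i.i.d. The coordinates of $X$ are i.i.d. with a fixed sub-Gaussian law of mean zero and variance one. The law of $Y$ given $X$ depends only on $X_{\mathcal S^*}$, and both $s$ and this conditional law are fixed. Moreover, $n,p\to\infty$ with $\log p=o(n)$ and $\log n=o(p)$.*

The noise may be skewed, heteroscedastic or without moments. Below, "w.h.p." means with probability tending to one, and $C$ denotes constants independent of $n$ and $p$. Bernstein's inequality and the singular value bound for sub-Gaussian matrices [17, Theorem 4.6.1] give, w.h.p. and uniformly in $j$ and $i\ne k$,

$$\begin{gathered}\|\mathbf X\|\le\sqrt p+C_0\sqrt n,\qquad\kappa\ge\sqrt p-C_0\sqrt n,\qquad\|\mathbf c_j\|^2=(1+o(1))n,\\ \|x_i\|^2=(1+o(1))p,\qquad\|x_i-x_k\|^2=(2+o(1))p.\end{gathered}\tag{2}$$

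**Corollary 1.** *Under Assumption 1, w.h.p. every equivariant estimator satisfies*

$$m^*(\mathbf z)\le\Big\lceil\frac{Cn^2}{n+p}\Big\rceil.$$

*If $n=o(p)$, then w.h.p. $m^\circ(\mathbf z)\le\lceil(1+o(1))n^2/p\rceil$.*

**Proof.** When $n/p$ is below a small constant, combine Theorem 1 with (2). Otherwise it suffices to show $m^*\le n$. Interchanging an active column with column $b$ interchanges their scores, so the two samples cannot both be separated. □

In particular, one outlier suffices if $n\le0.99\sqrt p$. To show that RGVS matches Corollary 1, write $\ell(t)=\phi(t/\sigma)$ and $r(t)=\mathbb E\,\ell(Y-t)$.

**Assumption 2.** *The bandwidth $\sigma$ is fixed. The function $\phi$ is nonnegative, vanishes at infinity and has three bounded derivatives. The function $r$ has a unique maximizer $t_0$, with $r''(t_0)<0$, and*

$$\beta_j:=-\mathbb E[X_j\ell'(Y-t_0)]\ne0\qquad\text{for all }j\in\mathcal S^*.$$

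For example, let $\phi$ be the Gaussian or Logistic kernel, let $\epsilon$ be any noise independent of $X$, and let $f^*\in L^2$ satisfy $\mathbb E[X_jf^*(X)]\neq0$ on $\mathcal S^*$. Then Assumption 2 holds for all large $\sigma$. Indeed, $u\mapsto r(\sigma u)$ converges to $\phi$ uniformly with two derivatives, and dominated convergence gives $\sigma^2\beta_j\to-\phi''(0)\mathbb E[X_jf^*(X)]$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. There are constants $\Lambda_0,c_1,c_2>0$ with the following property. Use the Gaussian kernel and*

$$h^2=p,\qquad\lambda=\frac{\Lambda_0}\sigma\Big(\frac1n+\frac1p\Big),\qquad v_n=c_1\Big(\frac n{n+p}\Big)^2.$$

*Then w.h.p., for every replacement of $m\le c_2n^2/(n+p)$ observations, every global maximizer of (1) gives $\hat{\mathcal S}=\mathcal S^*$.*

**Proof.** Put $D=1+n/p$ and $\Lambda=\Lambda_0D$. On the clean sample, (1) maximizes

$$J(f)=\sum_i\ell(y_i-f(x_i))-\Lambda\|f\|_K^2.$$

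We choose a small $\eta>0$, then a large $\Lambda_0$, and then a small $c_2$. The constants $C$ do not depend on these choices.

*Step 1: the kernel matrix.* Let $\mathbf K=(K_{ik})$ be the clean kernel matrix, and let $\Delta_{ik}=\|x_i-x_k\|^2/(2p)-1\ge-1$. Then

$$K_{ik}=e^{-1}(1-\Delta_{ik}+R_{ik}),\qquad0\le R_{ik}\le\Delta_{ik}^2.$$

For $i\ne k$, $\Delta_{ik}$ is an average of $p$ centered i.i.d. variables with all moments finite. The U-statistic $\sum_{i\ne k}\Delta_{ik}^4$ therefore has mean $O(n^2/p^2)$ and variance $O(n^3/p^4)$. Hence $\|R\|\le CD$ w.h.p.

For $P=I-\mathbf 1\mathbf 1^T/n$, we have $eP\mathbf KP=P\mathbf GP/p+PRP$, so $\|P\mathbf KP\|\le CD$ by (2). Writing $\bar g=n^{-1}\sum_ig(x_i)$, this says

$$\sum_i(g(x_i)-\bar g)^2\le CD\|g\|_K^2\qquad\text{for all }g\in\mathcal H_K.\tag{3}$$

By (2), we also have $K_{ik}=e^{-1}+o(1)$ uniformly over $i\neq k$.

*Step 2: localization.* Let $r_n(t)=n^{-1}\sum_i\ell(y_i-t)$. The functions $r_n$ and $r_n''$ converge uniformly to $r$ and $r''$, because $\ell$ and $\ell''$ are bounded and Lipschitz.

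The function $g_0=n^{-1}\sum_iK(x_i,\cdot)$ satisfies $\bar g_0=\|g_0\|_K^2\to e^{-1}$. Evaluating $J$ at $t_0g_0/\bar g_0$, and using (3) and $D=o(n)$, gives $\max J\ge n(r(t_0)-o(1))$.

Let $f_0$ maximize $J$, and let $f_1$ maximize the contaminated objective. The two objectives differ by at most $m\|\phi\|_\infty$, so

$$J(f_1)\ge J(f_0)-2m\|\phi\|_\infty.\tag{4}$$

Since $J(f_0)\ge J(0)\ge0$, both $f=f_0$ and $f=f_1$ satisfy $\|f\|_K^2\le Cn/\Lambda$. By (3),

$$\frac1n\sum_i(f(x_i)-\bar f)^2\le\frac C{\Lambda_0},\qquad r(t_0)-Cc_2-o(1)\le\frac{J(f)}n\le r_n(\bar f)+\frac C{\sqrt{\Lambda_0}}.$$

The function $r$ is continuous, vanishes at infinity and has a unique maximizer. For large $\Lambda_0$ and small $c_2$, both functions therefore lie in the convex set

$$\mathcal U=\Big\{f:\frac1n\sum_i(f(x_i)-t_0)^2\le\eta^2\Big\}.$$

*Step 3: stability.* For $f\in\mathcal U$, put $w_i=\ell''(y_i-f(x_i))$. These weights are bounded, and for small $\eta$ their average is at most $-a$, where $a=|r''(t_0)|/2$. Given $g\in\mathcal H_K$, let $\tilde g=(g(x_i)-\bar g)_i$. Then

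$$\sum_iw_ig(x_i)^2\le-an\bar g^2+C\sqrt n\,|\bar g|\,\|\tilde g\|+C\|\tilde g\|^2\le C\|\tilde g\|^2\le\Lambda\|g\|_K^2$$

when $\Lambda_0$ is large. Thus $J$ is $\Lambda$-strongly concave on $\mathcal U$. Its derivative vanishes at $f_0$, so (4) yields

$$\|f_1-f_0\|_K^2\le Cm/\Lambda.\tag{5}$$

*Step 4: the clean gradients.* Stationarity gives $f_0=(2\Lambda)^{-1}\sum_k\psi_kK(x_k,\cdot)$, where $\psi_k=-\ell'(y_k-f_0(x_k))$. With $\omega=n/(2e\Lambda p)$,

$$\frac{\partial_jf_0(x_i)}\omega=\frac en\sum_k\psi_kK_{ik}(x_{kj}-x_{ij})=\frac{\langle\psi,\mathbf c_j\rangle}n-x_{ij}\frac{\langle\psi,\mathbf 1\rangle}n+o(1)(1+|x_{ij}|).$$

Let $\psi_k^0=-\ell'(y_k-t_0)$. Since $f_0\in\mathcal U$, we have $\|\psi-\psi^0\|\le C\eta\sqrt n$. Moreover, $\mathbb E\psi_k^0=r'(t_0)=0$, and $\langle\psi^0,\mathbf c_j\rangle/n\to\beta_j$ uniformly in $j$, where $\beta_j=0$ outside $\mathcal S^*$. It follows that

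$$\max_j\big|T_j(\mathbf z)/\omega-|\beta_j|\big|\le C\eta+o(1).$$

*Step 5: the contaminated gradients.* The reproducing property gives $|\partial_jg(x)|\le\|g\|_K/\sqrt p$ for every $x$. At the retained inputs, (5) bounds the change in each derivative by $C\sqrt{m/(\Lambda p)}$. At the $m$ replaced inputs, the old and new derivatives are at most $C\sqrt{n/(\Lambda p)}$. Consequently, each $T_j/\omega$ changes by at most

$$\frac C\omega\sqrt{\frac m{\Lambda p}}\le C\sqrt{\frac{\Lambda_0m(n+p)}{n^2}}\le C\sqrt{\Lambda_0c_2}.$$

Our choices make the total error smaller than $\beta/2$, where $\beta=\min_{j\in\mathcal S^*}|\beta_j|$. The threshold $v_n=(\omega\beta/2)^2$ has the stated form and selects $\mathcal S^*$. □

Boundedness of the loss enters through (4). It allows $m$ outliers to move the estimator only in proportion to $\sqrt m$. Under a convex loss, the effects of identical outliers add up.

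**Theorem 3.** *Let Assumption 1 hold, and let $\mathcal L$ be a nonconstant, even, convex and Lipschitz loss. Let $f_{\mathbf z}$ minimize $n^{-1}\sum_i\mathcal L(y_i-f(x_i))+\lambda\|f\|_K^2$ for the Gaussian kernel. Suppose $(\lambda,h)$ is chosen by any rule from a finite grid of positive pairs, which may depend on $n$ and $p$. Then w.h.p. $m^*(\mathbf z)\le\lceil100n/\sqrt p\rceil$.*

**Proof.** Normalize the Lipschitz constant to one. Put $m=\lceil100n/\sqrt p\rceil$, which is eventually at most $n/2$. Replace the first $m$ observations by $(x_0,y_0)$, where $x_0=\sqrt p\,\mathbf e_b/2$, and denote the resulting inputs by $x_k'$.

The minimizer has the form $f=(2n\lambda)^{-1}\sum_k\psi_kK(x_k',\cdot)$, where $\psi_k\in[-1,1]$ is a subgradient of $\mathcal L$ at the $k$-th residual. In particular, $\|f\|_\infty\le1/(2\lambda)$. For large $y_0$, we thus have $\Psi:=\sum_{k\le m}\psi_k\in[m/2,m]$ throughout the grid.

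For $i>m$, let $q_i=K(x_0,x_i)$. For every coordinate $l$,

$$2n\lambda h^2\,\partial_lf(x_i)=\Psi q_i(x_{0l}-x_{il})+\sum_{k>m}\psi_kK_{ik}(x_{kl}-x_{il}).\tag{6}$$

Fix $j\in\mathcal S^*$. W.h.p., all entries of $\mathbf c_j$ and $\mathbf c_b$ are $O(\sqrt{\log n})=o(\sqrt p)$. By (2), $\|x_i-x_0\|^2=(5/4+o(1))p$. Hence $K_{ik}\le q_{\min}:=\min_{i'}q_{i'}$ for all $i\ne k$ and every $h$.

For $l\in\{j,b\}$, the last sum in (6), viewed as a vector indexed by $i$, has norm at most $2nq_{\min}\|\mathbf c_l\|\le4n\|q\|$. At the outliers, $2n\lambda h^2|\partial_jf(x_0)|\le\|q\|\,\|\mathbf c_j\|$. Therefore

$$2n^{3/2}\lambda h^2T_b\ge(m\sqrt p/8-4n)\|q\|,\qquad2n^{3/2}\lambda h^2T_j\le(o(m\sqrt p)+5n)\|q\|.$$

Since $m\sqrt p\ge100n$, we obtain $T_b>T_j$. □

Theorem 3 covers the Huber and absolute losses. When $n\asymp p$, their breakdown fraction is $O(p^{-1/2})$, while that of RGVS stays bounded away from zero under Assumption 2.

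## 4. Sharp Constant and an Algorithm Attaining It

**Assumption 3.** *Assumption 1 holds, $X\sim\mathcal N(0,I_p)$, and $n=o(p)$.*

The constant is determined by the inverse regression curve $\mathbb E[X\mid Y]$ of Li [18]. Define

$$\Gamma=\sup_a\min_{j\in\mathcal S^*}\big\|\mathbb E[a(Y)X_j]\big\|,\tag{7}$$

where $a$ ranges over measurable maps into the unit ball of $\mathbb R^s$. With $\gamma=\min_{j\in\mathcal S^*}\mathbb E\big|\mathbb E[X_j\mid Y]\big|$, we have $\gamma/\sqrt s\le\Gamma\le\gamma\le1$. For the first inequality, take the coordinates of $a$ to be $s^{-1/2}\operatorname{sign}\mathbb E[X_j\mid Y]$.

To bound all equivariant estimators, we must show that $\mathbf G$ reveals little about individual columns. We use the following result of Jiang and Ma [19] and Stewart [20].

**Lemma 3.** *Let $O$ be a Haar orthogonal $p\times p$ matrix, and let $nk=o(p)$. The total variation distance between an $n\times k$ block of $\sqrt p\,O$ and a matrix of independent standard normal variables tends to zero.*

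Let $\mathbf Z$ consist of the columns indexed by $\mathcal S^*\cup\{b\}$, and let $\mathbb P$ be the law of $(\mathbf G,\mathbf Z,\mathbf Y)$. We define two other laws, keeping the marginal of $\mathbf G$ and the conditional law of $\mathbf Y$ given $(\mathbf G,\mathbf Z)$. Given $\mathbf G$, the columns of $\mathbf Z$ are independent $\mathcal N(0,\mathbf G/p)$ under $\mathbb P'$, and independent $\mathcal N(0,I_n)$ under $\mathbb Q$. Thus $\mathbf G$ is independent of $(\mathbf Z,\mathbf Y)$ under $\mathbb Q$.

**Lemma 4.** *Under Assumption 3, $\|\mathbb P-\mathbb P'\|_{TV}\to0$. Moreover, if $\mathbb Q(E_n)\le e^{-t_n}$ and $t_n/(1+n^2/p)\to\infty$, then $\mathbb P(E_n)\to0$.*

**Proof.** The matrix $\mathbf G^{-1/2}\mathbf X$ is independent of $\mathbf G$ and is distributed as $n$ rows of a Haar matrix. Lemma 3 gives the first claim.

The event $\mathcal E=\{\|\mathbf G/p-I\|\le C\sqrt{n/p}\}$ holds w.h.p. by (2). Let $\lambda_i$ be the eigenvalues of $\mathbf G/p$. On $\mathcal E$, the Kullback–Leibler divergence of $\mathbb P'$ from $\mathbb Q$, given $\mathbf G$, is

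$$\frac{s+1}2\sum_i(\lambda_i-1-\log\lambda_i)\le Cn^2/p.$$

The binary data-processing inequality gives

$$\mathbb P'(E_n\mid\mathcal E)\log\frac1{\mathbb Q(E_n\mid\mathcal E)}\le Cn^2/p+\log2,$$

and the second claim follows. □

The matching estimator uses a spectral filter in the spirit of [15,16]. It depends on the model through $a$ and serves only to establish sharpness. We make no claim about its running time or prediction error.

> **Algorithm 1: Filtered gradient selection**
>
> **Input:** a sample and a map $a$ into the unit ball of $\mathbb R^s$.
>
> 1. Find a largest set $\mathcal J$ of rows with $\|\mathbf X_{\mathcal J}\|\le\sqrt p+C_0\sqrt n$, breaking ties by index.
> 2. Form $V=\sum_{k\in\mathcal J}a(y_k)x_k^T\in\mathbb R^{s\times p}$.
> 3. For $l\le s$, prescribe at the $l$-th distinct input the gradient given by row $l$ of $V$, divided by the square root of that input's multiplicity. Prescribe zero gradients at the other inputs.
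>
> **Output:** the interpolant of Section 2.2, or zero if there are fewer than $s$ distinct inputs.

This estimator is equivariant. When there are at least $s$ distinct inputs, its scores satisfy $\sqrt n\,T_j=\|V\mathbf e_j\|$.

**Theorem 4.** *Let Assumption 3 hold with $n^2/p\to\infty$, and fix $\varepsilon>0$.*

*(i) For every equivariant estimator, w.h.p. $m^\circ(\mathbf z)\le(\Gamma^2+\varepsilon)n^2/p$. If $s=1$, then also w.h.p. $m^*(\mathbf z)\le(\Gamma^2/2+\varepsilon)n^2/p$.*

*(ii) For a suitable $a$, Algorithm 1 satisfies, w.h.p.,*

$$m^\circ(\mathbf z)\ge(\Gamma^2-\varepsilon)\frac{n^2}p,\qquad m^*(\mathbf z)\ge\Big(\frac{\Gamma^2}2-\varepsilon\Big)\frac{n^2}p.$$

**Proof.** For (i), fix $\tau>0$ and put $m=\lceil\tau^2n^2/p\rceil=o(n)$. We may assume $B\ne0$. Write $B_I$ for the columns of $B$ indexed by $I$, and rescale $B$ so that

$$\max_{|I|=m}\|B_I\|=\sqrt m.\tag{8}$$

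Keeping the $m$ largest entries of a top singular vector, as in Theorem 1, shows that $\|B\|\le\sqrt n$. Each column has norm at most $\sqrt m$, so $\|B\|_F^2\le nm$.

*Step 1: the score an uninformative variable can reach.* Choose a unit vector $u$ with at most $m$ nonzero entries and $\|Bu\|=\sqrt m$. Apply Lemma 2 with $d=\mathbf e_b$ and $\delta=\pm(\kappa-\|\mathbf c_b\|)u$. For one sign, the new score of $b$ is at least

$$(\kappa-\|\mathbf c_b\|)\sqrt m=(\tau+o(1))n.\tag{9}$$

*Step 2: reduction to conditional means.* Fix $\eta\in(0,1)$. Let $\tilde X_j$ be $X_j$ clipped to $[-R,R]$, with $R$ so large that $\mathbb E(X_j-\tilde X_j)^2<\eta^2$. For $j\in\mathcal S^*\cup\{b\}$, put

$$\mu_j(y)=\mathbb E[\tilde X_j\mid Y=y],\qquad\boldsymbol\mu_j=(\mu_j(y_k))_k,\qquad\zeta_j=(\tilde x_{kj})_k-\boldsymbol\mu_j.$$

Note that $\mu_b=0$. Let $\Pi$ project onto the right singular vectors of $B$ with singular values above $\eta\sqrt n/R$. Its rank is at most $mR^2/\eta^2=o(n)$. Since $\|\zeta_j\|\le2R\sqrt n$,

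$$\|B\zeta_j\|\le\sqrt n\,\|\Pi\zeta_j\|+2\eta n.$$

Under $\mathbb Q$, given $(\mathbf G,\mathbf Y)$, the projection $\Pi$ is fixed and the entries of $\zeta_j$ are independent and centered. Hoeffding's inequality and a $1/2$-net give

$$\mathbb Q(\|\Pi\zeta_j\|>\eta\sqrt n)\le5^{mR^2/\eta^2}\exp(-\eta^2n/(8R^2)).$$

Lemma 4 applies because $n\gg1+n^2/p$. Clipping changes $B\mathbf c_j$ by at most $\eta n$ w.h.p. Hence, w.h.p.,

$$\|B(\mathbf c_j-\boldsymbol\mu_j)\|\le4\eta n\qquad(j\in\mathcal S^*\cup\{b\}).\tag{10}$$

*Step 3: the weakest active score.* Project the columns of $B$ onto the span of $\{B\boldsymbol\mu_j:j\in\mathcal S^*\}$, and regard the projections as vectors $a_k\in\mathbb R^s$. Then $\|B\boldsymbol\mu_j\|=\|\sum_ka_k\mu_j(y_k)\|$.

For a unit vector $\theta$, (8) shows that fewer than $m$ indices have $|\langle\theta,a_k\rangle|>1$, and that these absolute values sum to at most $m$. Choose a finite set $\Theta$ of unit vectors with $\max_{\theta\in\Theta}\langle\theta,a\rangle\ge\|a\|/(1+\eta)$ for all $a\in\mathbb R^s$. Then

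$$\sum_{k:\,\|a_k\|>1+\eta}\|a_k\|\le(1+\eta)|\Theta|m=o(n).$$

We may set these $a_k$ to zero at a cost of $o(n)$.

Partition $\mathbb R$ into finitely many measurable cells on which each $\mu_j$ varies by at most $\eta$. On each cell, let $a(y)$ be the average of the $a_k$ whose responses lie in it, or zero if there are none. Then $\|a(y)\|\le1+\eta$. Since the cell frequencies converge, uniformly over the $a_k$ we have

$$\Big\|\frac1n\sum_ka_k\mu_j(y_k)-\mathbb E[a(Y)X_j]\Big\|\le C\eta+o(1),$$

where the expectation holds $a$ fixed and $C$ is absolute. Together with (7) and (10), this gives $\min_{j\in\mathcal S^*}\|B\mathbf c_j\|\le(\Gamma+C\eta)n$. Comparison with (9), for $\tau>\Gamma$ and small $\eta$, proves the bound on $m^\circ$.

*Step 4: one active variable.* Let $\mathcal S^*=\{j\}$ and $\sqrt2\,\tau>\Gamma$. If $\|B\mathbf c_j\|\le\tau n/2$, then (9) already suffices. Otherwise, let $\theta$ be the unit direction of $B(\mathbf c_j+\mathbf c_b)$, which is nonzero by (10) for small $\eta$. Put $w=B^T\theta$, let $I$ index its $m$ largest entries in absolute value, and set $N=\|w_I\|/\sqrt m\le1$.

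The entries of $w$ outside $I$ are at most $N$ in absolute value. Also, $\|\boldsymbol\mu_j\|_1/n\to\mathbb E|\mu_j(Y)|\le\Gamma+\eta$. By (10),

$$(\tau/2-12\eta)n\le\langle w,\mathbf c_j-\mathbf c_b\rangle\le N(\|\boldsymbol\mu_j\|_1+Rm)+8\eta n\le(N\Gamma+C\eta)n.$$

In particular, $N\ge\tau/3$ for small $\eta$. Apply Lemma 2 with $d=(\mathbf e_b-\mathbf e_j)/\sqrt2$ and $\delta=(\kappa-\|\mathbf Xd\|)w_I/\|w_I\|$. The new columns satisfy

$$\frac{\|B\mathbf c_b'\|^2-\|B\mathbf c_j'\|^2}{\|B(\mathbf c_j+\mathbf c_b)\|}=\sqrt2\langle w,\delta\rangle-\langle w,\mathbf c_j-\mathbf c_b\rangle\ge\big(N(\sqrt2\,\tau-\Gamma)-C\eta-o(1)\big)n.$$

This is positive for small $\eta$, which completes (i).

*Step 5: attainment.* Part (ii) is trivial if $\Gamma=0$. Otherwise, choose $a$ within $\eta$ of the supremum in (7). On the clean sample, w.h.p. no row is discarded and $V\mathbf e_j/n=\mathbb E[a(Y)X_j]+o(1)$ uniformly in $j$.

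Replace $m\le n^2/p$ observations. The retained rows pass the filter, so $|\mathcal J|\ge n-m$. At most $2m$ original terms therefore disappear from $V$. This changes column $j$ by at most $\sqrt{2m}\|\mathbf c_j\|=o(n)$. The outliers that pass the filter contribute a matrix $E$ with

$$\|E\|_F\le\sqrt m(\sqrt p+C_0\sqrt n).$$

If the active coordinates are preserved, the active columns of $E$ are $o(n)$. The sample is then separated whenever $\sqrt{mp}\le(\Gamma-2\eta)n$. In general, the norms of any two distinct columns of $E$ sum to at most $\sqrt2\|E\|_F$, so $\sqrt{2mp}\le(\Gamma-2\eta)n$ suffices. Taking $\eta$ small proves (ii). □

**Example 1.** Let $s=1$, and let $(X_1,Y)$ be jointly Gaussian with correlation $\varrho\ne0$. Then $\Gamma=|\varrho|\sqrt{2/\pi}$. In the regime of Theorem 4, the optimal breakdown number is asymptotic to $\varrho^2n^2/(\pi p)$.

This limit is caused by equivariance. If $\Gamma>0$, the coordinatewise clipped scores $\|n^{-1}\sum_ia(y_i)\tilde x_{ij}\|$ have a constant gap for suitable $a$ and $R$. Each score changes by at most $2Rm/n$ under contamination, so this non-equivariant rule tolerates a constant fraction of outliers.

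## 5. Symmetric Effects and Pure Interactions

Model-free selection is most useful for effects that linear screening misses. We now show that two such classes are especially fragile. The first result uses the following covariance bound, whose proof is the Gaussian decomposition of Bauerschmidt and Bodineau [21].

**Lemma 5.** *Let $\nu_1,\dots,\nu_n$ be probability measures on the ball of radius $R$ in $\mathbb R^k$. Let $H$ be a symmetric $nk\times nk$ matrix with $\|H\|\le\eta\le1/(4R^2)$. The probability measure proportional to $\exp(\xi^TH\xi/2)\prod_i\nu_i(d\xi_i)$ has covariance at most $2R^2I$.*

**Proof.** Replace $H$ by $H+\eta I$, absorbing the compensating factors into the $\nu_i$. Now $0\preceq H\preceq2\eta I$. Our measure is the $\xi$-marginal of the law proportional to

$$\exp\big(\langle H^{1/2}w,\xi\rangle-\|w\|^2/2\big)\,dw\prod_i\nu_i(d\xi_i).$$

Given $w$, the blocks $\xi_i$ are independent, so their covariance satisfies $\Sigma(w)\preceq R^2I$. The negative log-density of $w$ has Hessian $I-H^{1/2}\Sigma(w)H^{1/2}\succeq I/2$. The Brascamp–Lieb inequality [22] therefore gives $\operatorname{Var}F(w)\le2\mathbb E\|\nabla F(w)\|^2$.

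For a unit vector $u$, the gradient of $\mathbb E[\langle u,\xi\rangle\mid w]$ is $H^{1/2}\Sigma(w)u$. The law of total variance yields $\operatorname{Var}\langle u,\xi\rangle\le R^2+4\eta R^4\le2R^2$. □

**Theorem 5.** *Let Assumption 3 hold with $n\log^2n=o(p)$. Suppose that simultaneously reversing the signs of some nonempty set of active variables preserves the law of $(X,Y)$. Then, for every equivariant estimator, w.h.p. $m^\circ(\mathbf z)\le1$.*

**Proof.** Let $j$ be one of the reversed variables, and put $R^2=4(s+1)\log n$. W.h.p., all rows $\xi_i$ of $\mathbf Z$ have norm at most $R$, and $\|I-p\mathbf G^{-1}\|\le C\sqrt{n/p}\le1/(4R^2)$. By Lemma 4, the same holds under $\mathbb P'$.

Let $\nu_y$ be the conditional law of $X_{\mathcal S^*\cup\{b\}}$ given $Y=y$. Under $\mathbb P'$, condition on $(\mathbf G,\mathbf Y)$ and on the event just described. By Bayes' formula, the law of $\mathbf Z$ is proportional to

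$$\exp\Big(\frac12\operatorname{tr}\mathbf Z^T(I-p\mathbf G^{-1})\mathbf Z\Big)\prod_i\mathbf 1\{\|\xi_i\|\le R\}\,\nu_{y_i}(d\xi_i).$$

This law is invariant under applying the sign reversal to all rows, so $\mathbf c_j$ has mean zero. Lemma 5 bounds the conditional expectation of $\|B\mathbf c_j\|^2$ by $2R^2\|B\|_F^2$. Since $R^2n/p\to0$, Markov's inequality and Lemma 4 show that, w.h.p. under $\mathbb P$,

$$\|B\mathbf c_j\|^2\le\frac p{2n}\|B\|_F^2.$$

Some standard basis vector $u\in\mathbb R^n$ satisfies $\|Bu\|^2\ge\|B\|_F^2/n$. Apply Lemma 2 with $d=\mathbf e_b$ and $\delta=\pm(\kappa-\|\mathbf c_b\|)u$. Only one observation moves. For one sign, the squared score of $b$ becomes at least $(1-o(1))(p/n)\|B\|_F^2$. □

**Example 2.** Theorem 5 applies to $f^*(x)=x_1^2$, to $x_1x_2$ and to $x_1+\cos x_2$, with any noise independent of $X$.

For a model such as $f^*(x)=x_1^2$ with Student noise, the next result shows that clean selection is easy, and that the range of $n$ in Theorem 5 is optimal up to logarithms.

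**Proposition 1.** *Let Assumption 1 hold with Gaussian inputs and $\mathcal S^*=\{1\}$, and suppose that $\mathbb E[X_1^2\mid Y]$ is not constant. Some equivariant estimator separates the clean sample w.h.p. There are also constants $C,c>0$ and an equivariant estimator with $m^*(\mathbf z)\ge cn$ w.h.p. when $n\ge Cp$.*

**Proof.** Put $\chi(y)=\mathbf 1\{\mathbb E[X_1^2\mid Y=y]>1\}$, so that $\mathbb E[\chi(Y)(X_1^2-1)]>0$. Prescribing the gradient $\chi(y_i)x_i$ at $x_i$ gives $T_j^2=n^{-1}\sum_i\chi(y_i)x_{ij}^2$. Bernstein's inequality proves the first claim.

For the second, let $g(t)=\mathbb E[\chi(Y)\mid X_1=t]$, and let $v=\operatorname{Var}g(X_1)>0$. Approximate $g$ in Gaussian $L^2$ by a Lipschitz function $\tilde g$ with values in $[0,1]$. Let $\hat u$ minimize $n^{-1}\sum_i(\chi(y_i)-\tilde g(\langle u,x_i\rangle))^2$ over unit vectors, and output $\langle\hat u,\cdot\rangle$. Breaking ties lexicographically in $\mathbf Xu$, and returning zero when $\mathbf X$ has rank below $p$, makes this estimator equivariant.

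Symmetrization, contraction and bounded differences bound the uniform sampling error of the criterion by $C'\sqrt{p/n}+o(1)$, where $C'$ depends on $\tilde g$. Contamination adds at most $m/n$. With a close approximation, large $n/p$ and small $m/n$, we obtain $\|g(X_1)-g(\langle\hat u,X\rangle)\|_{L^2}^2<v/2$. By the Hermite expansion of $g$, the left side is at least $2(1-|\hat u_1|)v$. Hence $|\hat u_1|>3/4$, and the sample is separated. □

The outliers used so far may have one very large coordinate. For pure interactions, this is unnecessary. The proof below uses concentration in Hamming distance, as do the poisoning attacks of Mahloujifar et al. [23].

**Theorem 6.** *Let Assumption 3 hold, and suppose that some active $X_j$ is independent of $Y$. Let $m\le n$ satisfy $m/(\sqrt n+n\sqrt{n/p})\to\infty$. For every equivariant estimator, w.h.p. one can replace at most $m$ observations so that the sample is not separated. The replacement preserves $\mathbf G$, $\mathbf Y$ and the active columns, and all entries of the new design are at most $3\sqrt{\log p}$ in absolute value.*

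**Proof.** Put $\mathcal D=\{c\in\mathbb R^n:\|c\|_\infty\le2\sqrt{\log p},\ \|c\|^2\le2n\}$. W.h.p., all columns of $\mathbf X$ belong to $\mathcal D$. Let

$$A=\{c\in\mathcal D:\|Bc\|\ge\|B\mathbf c_j\|\}.$$

Let $E_n$ be the event that $\mathbf c_j\in\mathcal D$ and the Hamming distance $d_H(\mathbf c_b,A)$ exceeds $m$.

Under $\mathbb Q$, given $(\mathbf G,\mathbf Y)$, the columns $\mathbf c_j$ and $\mathbf c_b$ are independent with standard Gaussian law $\gamma_n$. Put $\alpha=e^{-m^2/(2n)}$. Since $\gamma_n(A)$ is the upper tail probability at the observed score, the event $\{\mathbf c_j\in\mathcal D,\ \gamma_n(A)\le\alpha\}$ has probability at most $\alpha$.

For fixed $A$, the bounded differences inequality, applied to both tails of $d_H(\cdot,A)$, gives

$$\gamma_n(A)\,\gamma_n\{d_H(\cdot,A)>m\}\le e^{-m^2/n}=\alpha^2.$$

Thus $\mathbb Q(E_n)\le2\alpha$. As $m^2/n\gg1+n^2/p$, Lemma 4 yields $\mathbb P(E_n)\to0$.

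Choose $c\in A$ within Hamming distance $m$ of $\mathbf c_b$, and apply Lemma 2 with $d=\mathbf e_b$ and $\delta=c-\mathbf c_b$. The new sample has $T_b\ge T_j$. Since $\|v\|\le\sqrt{2n}/\kappa=o(1)$, the entries outside column $b$ change by $o(\sqrt{\log p})$. □

**Example 3.** Let $\Phi$ be the normal distribution function, and take $f^*(x)=\cos(2\pi(\Phi(x_1)+\Phi(x_2)))$ with independent noise. Each active variable is independent of $Y$. Under Assumption 3, a vanishing fraction of outliers therefore defeats every equivariant estimator, even after the entries are clipped at $3\sqrt{\log p}$.

## 6. Conclusions

Under Assumptions 1 and 2, the modal loss gives gradient selection the best breakdown order available to rotation-equivariant estimators. Another loss, radial kernel or threshold can improve only the constant, and an improvement in order requires a fitting step that uses the coordinate axes.

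The scope of these results has several limits. The impossibility results require outliers in the inputs and do not address contamination of the responses alone. Theorem 2 concerns global maximizers, so it does not cover every limit of the half-quadratic iteration. For $s>1$, Theorem 4 leaves a factor of two against arbitrary outliers. We have not determined the order when $\Gamma=0$ without a sign symmetry, and we do not claim that Theorem 6 is sharp.
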